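\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{method}{Method}[section]
\DeclareMathOperator{\E}{E}
\let\Pr\relax\DeclareMathOperator{\Pr}{P}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\ud}{\uparrow\downarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}

\title{Identifying latent inequality from three ordinal reports of a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a short ordinal panel identifies the entire latent distribution, including its shape inside each category, if the latent variable follows a time-homogeneous scalar diffusion.
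The drift, volatility, initial distribution, and fixed thresholds are all unknown.
First, three interviews identify the distribution in units of volatility, even with a binary question, for which two interviews do not.
The gaps between interviews must vary exogenously, either over all positive values or, under a tail condition, over some open set.
If two groups share their volatility function and first threshold, then all their quantile rankings are point identified.
If that volatility is constant, then so are their rankings by mean, variance, and Gini mean difference.
Under stationarity and a completeness condition, four interviews allow thresholds that are randomly redrawn at each interview.
Second, the minimax rate for the latent distribution function on a bounded interval is $1/\log n$, given bounded smooth drifts, bounded densities that stay away from zero near the first threshold, and uniform gaps that can be arbitrarily short.
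In that setting we also give inner confidence sets that are valid in finite samples.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper recovers a continuous latent distribution from three ordinal answers per person.
Suppose people are asked on three irregularly spaced dates whether their health is good.
If latent health moves as a time-homogeneous diffusion, then the joint distribution of the answers and the dates reveals how far above or below the threshold the population lies.
No parametric form is needed for the latent distribution or for its dynamics.

Our starting point is Kaplan and Zhao (2023), who ask whether one group is better off than another (between-group inequality) and whether one group is more dispersed than another (within-group inequality).
With cross-sections, they rank those latent quantiles whose index falls between the two ordinal CDF values at some category, and they rank certain interquantile ranges when the ordinal CDFs cross.
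In their comparison of health across education groups, fewer than a fifth of the quantile indices are ranked.
The obstacle is that a cross-section is unchanged when latent values are moved around inside a category.
For the same reason, cross-sections essentially never rank latent means (Bond and Lang, 2019).

Our main result, Theorem~\ref{res:main}, removes this obstacle for diffusions with fixed thresholds.
Measure the latent variable from the first threshold, in units of its own volatility.
Then three interviews point identify its initial distribution, its drift, and all the other thresholds.
If the two gaps between interviews range over all positive values, then the initial distribution is unrestricted.
Under a tail condition, it is enough that they range over an arbitrarily small window, such as 11 to 13 months.
The gaps must be independent of the latent process.
We do not need stationarity, covariates, or any rank, completeness, or genericity condition.
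The number three cannot be lowered: for a binary question, two interviews fail even if every gap is observed.

Both of Kaplan and Zhao's questions then have complete answers.
If the groups share an unknown volatility function and their first threshold, then the ranking at every quantile is identified, and so is latent first-order stochastic dominance.
These two restrictions are ordinal, meaning that they survive any smooth relabeling of the latent scale.
Means and variances need a cardinal scale, which constant volatility provides.
Given equal constant volatilities, dispersion can be compared with no restriction on how thresholds differ across groups.
For stationary processes satisfying a completeness condition, a fourth interview accommodates transitory random thresholds with an unknown distribution.

We also determine how hard the statistical problem is.
Over a regular class of models, with gaps that can be arbitrarily short, the minimax rate for the latent CDF is exactly $1/\log n$.
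This rate is slow, but a longer panel would not improve it: the lower bound holds even if the process is known to be Brownian motion and every person's category is monitored forever.
Our inner confidence sets are valid at every sample size, and their target is the full set of quantiles, or interquantile ranges, at which one group exceeds the other.

Earlier work obtains more than cross-sectional rankings in other ways.
Matzkin (1992) and Cunha, Heckman, and Navarro (2007) use continuous regressors that shift the latent index or the thresholds.
Chen et al.\ (2022) model the latent median, and Goff (2022) studies effects on people at the margin between categories.
Hu and Schennach (2008) and Hu and Shum (2012) identify continuous latent variables from repeated measurements, under injectivity conditions that finitely many ordinal answers at fixed dates cannot satisfy.
Latent Ornstein--Uhlenbeck models for ordinal panels (Heiss, 2011; Wu, Wang, and Huang, 2026) use irregular timing as we do, but they are Gaussian.
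Closest in spirit are Liu and Netzer (2023), for whom response times signal distance from a threshold, and Abbring (2012), who identifies threshold-crossing L\'evy models from durations.

Mathematically, we rely on Krein's uniqueness theorem for strings (Dym and McKean, 1976; Kotani and Watanabe, 1982).
Spectral identification of a scalar diffusion whose level is observed is due to Hansen, Scheinkman, and Touzi (1998).
Bal and Chou (2004) and Newton and Vega Coso (2026) recover diffusion coefficients from exit data with known starting points.
Rogers (1984) and Yamato and Yano (2022) study recovery of an initial distribution from hitting times when the dynamics are known.
Feizmohammadi (2025) recovers coefficients and initial data of heat and wave equations together, from the solution at one location.
In our setting, levels, starting points, and crossing times are all unobserved.
The new ingredients are a factorization of three-interview probabilities that separates the dynamics from the initial distribution, and a stability bound of optimal order for the joint problem.

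Section~\ref{sec:ID} gives the identification results, and Section~\ref{sec:CS} gives the minimax rate and confidence sets.
Section~\ref{sec:ex} shows by example why the third interview is needed.
All proofs are in Appendix~\ref{sec:pfs}.
We abbreviate confidence set (CS) and cumulative distribution function (CDF).

\section{Identification of latent distributions}
\label{sec:ID}

After setting out the model in Section~\ref{sec:setting}, we identify one group's latent distribution in Section~\ref{sec:three}.
Sections~\ref{sec:within} and~\ref{sec:between} compare two groups, and Section~\ref{sec:random} allows random thresholds.

\subsection{Setting and assumptions}
\label{sec:setting}

A person has latent value $X_t^*$ at time $t\ge0$ and would report category $X_t$ if interviewed then.
The object of interest is the distribution of $X_0^*$, with quantile function $Q_X^*$.

\begin{assumption}
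\label{a:ordinal}
There are $J\ge2$ categories and unknown constants $-\infty=\gamma_0<\gamma_1<\dots<\gamma_J=\infty$ such that $X_t=j$ exactly when $\gamma_{j-1}<X_t^*\le\gamma_j$.
\end{assumption}

\begin{assumption}
\label{a:diffusion}
The latent process is a non-explosive weak solution on $\R$ of
\[
dX_t^*=b(X_t^*)\,dt+\sigma(X_t^*)\,dB_t ,
\]
where $B$ is a Brownian motion.
The unknown drift $b$ is measurable and locally bounded.
The unknown volatility $\sigma$ is positive and continuously differentiable, and the integral of $1/\sigma$ diverges at both $-\infty$ and $+\infty$.
\end{assumption}

The substance of Assumption~\ref{a:diffusion} is that the latent variable is Markov, moves without jumps, and obeys the same law of motion for all members of the group throughout the panel.
It excludes unobserved permanent types, although everything can be applied conditionally on time-invariant covariates.
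It says nothing about the distribution of $X_0^*$.
A linear drift, constant volatility, and normal initial value give an ordered probit with an autoregressive latent variable.

Relabeling the latent scale and the thresholds together leaves the data unchanged, so we need a normalization.
Define the standardized latent variable and thresholds by
\begin{equation}
\label{eqn:Z}
\ell(x)\equiv\int_{\gamma_1}^x\frac{dy}{\sigma(y)},\qquad
Z_t\equiv\ell(X_t^*),\qquad z_j\equiv\ell(\gamma_j),
\end{equation}
so that $z_1=0$.
By It\^o's formula, $dZ_t=\beta(Z_t)\,dt+dB_t$ with $\beta\circ\ell=b/\sigma-\sigma'/2$.
Let $\mu$ be the distribution of $Z_0$, with CDF $G$ and quantile function $Q$.
Let
\[
\theta\equiv(\beta,\mu,z_1,\dots,z_{J-1}),\qquad
\rho(x)\equiv\exp\Bigl(2\int_0^x\beta(y)\,dy\Bigr),
\]
where drifts that agree almost everywhere are regarded as equal.
The distribution of the ordinal process depends only on $\theta$.
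Conversely, inverting \eqref{eqn:Z} shows that any $\theta$ can be combined with any admissible $\sigma$ and any $\gamma_1$.
Thus $\theta$ is the most that any ordinal panel could reveal.

\begin{assumption}
\label{a:gaps}
Interviews occur at times $0$, $S$, and $S+T$.
The gaps $(S,T)$ are positive, observed, and independent of the latent process.
One of the following is maintained.
\begin{enumerate}
\item[(a)] The support of $(S,T)$ is $[0,\infty)^2$.
\item[(b)] The support of $(S,T)$ contains a non-empty open set, and outside some bounded interval $\mu$ has a density $f$ for which $f^2/\rho$ is integrable.
\end{enumerate}
\end{assumption}

Independence holds if the survey randomizes its follow-up dates and respondents comply.
It fails if, for example, sicker people postpone their interviews.
The tail condition in (b) holds whenever $\mu$ has bounded support.
It also holds whenever the process is stationary, because then $f$ is proportional to $\rho$.

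\subsection{Three interviews}
\label{sec:three}

The argument uses only the first threshold.
People who start far below it take longer to cross it than people who start just below.
So the share who have moved up, viewed as a function of the gap, carries information about where people started.
However, slow crossing could also reflect an unfavorable drift.
The third interview separates the two explanations.
Anyone who moves up must pass through the threshold itself, and from then on their starting point is irrelevant.
Their chance of moving back down therefore isolates the dynamics.

To make this precise, consider the observable probabilities
\begin{gather*}
p_\up(s)\equiv\Pr(X_0=1,\,X_s>1),\qquad
p_\dn(s)\equiv\Pr(X_0>1,\,X_s=1),\\
p_{\ud}(s,t)\equiv\Pr(X_0=1,\,X_s>1,\,X_{s+t}=1).
\end{gather*}
A bar denotes the Laplace transform, with argument $\lambda>0$ for $s$ and $\kappa>0$ for $t$.
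Let $\zeta$ be the first time that $Z$ hits zero, and let $\varphi_\lambda(x)\equiv\E(e^{-\lambda\zeta}\mid Z_0=x)$.
Define
\begin{gather*}
M_+(\lambda)\equiv-\varphi_\lambda'(0+),\qquad
M_-(\lambda)\equiv\varphi_\lambda'(0-),\qquad
M\equiv M_++M_-,\qquad \pi\equiv M_-/M,\\
A_-(\lambda)\equiv\int_{(-\infty,0]}\varphi_\lambda\,d\mu,\qquad
A_+(\lambda)\equiv\int_{(0,\infty)}\varphi_\lambda\,d\mu .
\end{gather*}
The functions $M_+$ and $M_-$ depend only on the drift above and below the threshold, respectively.
The initial distribution enters only through $A_\pm$.
We show in the appendix that
\begin{equation}
\label{eqn:factor}
\begin{gathered}
\lambda\bar p_\up(\lambda)=A_-(\lambda)[1-\pi(\lambda)],\qquad
\lambda\bar p_\dn(\lambda)=A_+(\lambda)\pi(\lambda),\\
\kappa(\lambda-\kappa)\,\bar p_{\ud}(\lambda,\kappa)
=\frac{A_-(\lambda)}{M(\lambda)}\,[M_+(\lambda)-M_+(\kappa)]\,\pi(\kappa).
\end{gathered}
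\end{equation}
If $\Pr(X_0=1)>0$, then the initial distribution cancels from the ratio
\begin{equation}
\label{eqn:H}
H(\lambda,\kappa)\equiv
\frac{\kappa(\lambda-\kappa)\,\bar p_{\ud}(\lambda,\kappa)}{\lambda\,\bar p_\up(\lambda)}
=\pi(\kappa)\Bigl[1-\frac{M_+(\kappa)}{M_+(\lambda)}\Bigr].
\end{equation}
Sending $\lambda\to\infty$ gives $\pi$, after which \eqref{eqn:H} gives $M_+$ and $M_-$ up to a common constant.
Krein's theorem converts these into the drift.
The first line of \eqref{eqn:factor} then gives $A_\pm$, which determine $\mu$.

\begin{theorem}
\label{res:main}
Under Assumptions~\ref{a:ordinal}--\ref{a:gaps}, the distribution of $(S,T,X_0,X_S,X_{S+T})$ uniquely determines $\theta$.
In particular, it determines the distribution of $Z_t$ for every $t\ge0$.
\end{theorem}

The conclusion covers the two unbounded extreme categories.
It also implies that three interviews determine the distribution of every longer panel.

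\subsection{Within-group inequality}
\label{sec:within}

Now add a second group, with latent process $Y^*$ and thresholds $\gamma_j+\Delta_j$.
Labels $X$ and $Y$ distinguish the groups, whose drifts and initial distributions may differ freely.

Dispersion depends on the unit of measurement at each point of the latent scale.
Constant volatility fixes that unit, by saying that equal distances are those that shocks cover equally easily.
It is a cardinal assumption, and it rules out the nonlinear transformations that Bond and Lang (2019) use to reverse rankings.
Unlike latent normality, it does not fix the shape of either distribution.
With constant volatilities,
\begin{equation}
\label{eqn:affine}
X_0^*=\gamma_1+\sigma_XZ_0^X,\qquad Y_0^*=\gamma_1+\Delta_1+\sigma_YZ_0^Y ,
\end{equation}
so only the ratio $\sigma_Y/\sigma_X$ is still needed.
One way to obtain it is the common threshold shift assumed by Kaplan and Zhao (2023), which gives the second category the same width in both groups.

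Call $D$ a dispersion measure if $D(V)$ depends only on the distribution of $V$ and $D(c_1+c_2V)=c_2D(V)$ for all $c_1\in\R$ and $c_2>0$.
Examples are any interquantile range, the standard deviation, and the Gini mean difference.

\begin{corollary}
\label{res:within}
Let Assumptions~\ref{a:ordinal}--\ref{a:gaps} hold for each group, with constant volatilities.
Suppose either that $\sigma_X=\sigma_Y$, or that $J\ge3$ and $\Delta_1=\Delta_2$, in which case $\sigma_Y/\sigma_X=z_2^X/z_2^Y$.
Then for every dispersion measure $D$, the ratio
\[
\frac{D(Y_0^*)}{D(X_0^*)}=\frac{\sigma_Y}{\sigma_X}\,\frac{D(Z_0^Y)}{D(Z_0^X)}
\]
is point identified whenever it is well defined.
If also $\Delta_1=0$ and the means exist, then $[\E(X_0^*)-\E(Y_0^*)]/\sigma_X$ is point identified.
\end{corollary}

The ordinal CDFs need not cross.
With equal volatilities, even a binary question suffices.

\subsection{Between-group inequality}
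\label{sec:between}

Quantile rankings need no cardinal scale.
It is enough that two people at the same latent level face shocks of the same size, whichever group they belong to: $\sigma_X(\cdot)=\sigma_Y(\cdot)$.
A smooth increasing relabeling $g$ turns $\sigma$ into $(g'\sigma)\circ g^{-1}$ in both groups, so it preserves this restriction.

Given a common volatility function, the two standardized scales differ only in their origins.
With $\ell$ defined from the $X$ group and $\delta\equiv\ell(\gamma_1+\Delta_1)$,
\begin{equation}
\label{eqn:delta}
Q_X^*(\tau)-Q_Y^*(\tau)\quad\text{has the same sign as}\quad Q_X(\tau)-Q_Y(\tau)-\delta .
\end{equation}
Theorem~\ref{res:main} identifies the standardized quantile functions $Q_X$ and $Q_Y$, so the only remaining unknown is the number $\delta$.

\begin{corollary}
\label{res:between}
Let Assumptions~\ref{a:ordinal}--\ref{a:gaps} hold for each group, with a common unknown volatility function.
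\begin{enumerate}
\item[(i)] If $\Delta_1=0$, then the sign of $Q_X^*(\tau)-Q_Y^*(\tau)$ is point identified for every $\tau\in(0,1)$.
\item[(ii)] If it is known only that $\Delta_j\le0$ for all $j$, then the data imply $Q_X^*(\tau)>Q_Y^*(\tau)$ if and only if
$Q_X(\tau)-Q_Y(\tau)>\min_{1\le j<J}(z_j^X-z_j^Y)$.
\end{enumerate}
\end{corollary}

Part (i) means that latent first-order stochastic dominance can be established as well as refuted.
Part (ii) gives the sharp set under the threshold restriction that Kaplan and Zhao (2023) use for between-group inequality, and this set contains theirs.

\subsection{Random thresholds}
\label{sec:random}

Fixed thresholds imply that a person asked twice in quick succession almost always gives the same answer.
The next assumption replaces Assumptions~\ref{a:ordinal} and~\ref{a:gaps} and allows transitory reporting noise of unknown form.

\begin{assumption}
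\label{a:random}
The latent process is stationary.
There are four interviews, whose three gaps are positive, observed, and independent of the latent process, with a support containing a non-empty open subset of $\R^3$.
Each interview uses a new vector of thresholds $\Gamma_1\le\dots\le\Gamma_{J-1}$.
These vectors are iid with an unknown distribution, independently of the latent process and the gaps.
\end{assumption}

Standardize as in \eqref{eqn:Z}, taking $\gamma_1\equiv\inf\{x:\Pr(\Gamma_1<x)>1/2\}$, a median of the first threshold.
A person with $Z_t=x$ reports a category above the lowest with probability $h(x)\equiv\Pr(\ell(\Gamma_1)<x)$.
Call the model complete if, for square-integrable $v(Z_0)$,
\begin{equation}
\label{eqn:complete}
\E[v(Z_0)h(Z_t)]=0\text{ for all }t>0\quad\Longrightarrow\quad v(Z_0)=0\text{ almost surely}.
\end{equation}
This parallels the injectivity conditions of Hu and Schennach (2008), with the gap $t$ in the role of a continuous measurement.
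Under \eqref{eqn:complete}, four noisy reports determine the distribution of the reports that people would give if they always used the median threshold.
Theorem~\ref{res:main} then applies.

\begin{theorem}
\label{res:random}
Suppose two models satisfy Assumptions~\ref{a:diffusion} and~\ref{a:random} and generate the same distribution of gaps and reports.
If at least one of them is complete, then they have the same $\beta$, $\mu$, and $h$.
\end{theorem}

Hence, for complete models, the equal-volatility case of Corollary~\ref{res:within} and part (i) of Corollary~\ref{res:between} carry over, with $\Delta_1$ the difference in median thresholds.

Condition \eqref{eqn:complete} typically holds in the standard parametric model, an Ornstein--Uhlenbeck process with a normally distributed threshold.
There the generator has a basis of eigenfunctions with distinct eigenvalues, so \eqref{eqn:complete} holds unless $h$ is orthogonal to one of them.
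Each of these inner products is a non-constant analytic function of the mean threshold.
Thus only countably many values of that mean are excluded.

\section{Confidence sets for latent inequality}
\label{sec:CS}

We return to fixed thresholds and three interviews.
Section~\ref{sec:rate} finds the best possible precision for the latent CDF, and Section~\ref{sec:inner} applies the same bound to inner confidence sets.

\subsection{Attainable precision}
\label{sec:rate}

Fix $L\ge2$, $R\ge1$, and $a>0$, and write $\|\cdot\|_R$ for the norm of $L^2(-R,R)$.
Let $\Theta$ be the set of $\theta$ such that $\beta$ is twice continuously differentiable with $|\beta|,|\beta'|,|\beta''|\le L$, and $\mu$ has a density $f\le L$ with $f\ge1/L$ on $[-1/L,1/L]$.

\begin{assumption}
\label{a:sample}
Assumptions~\ref{a:ordinal} and~\ref{a:diffusion} hold with $\theta\in\Theta$.
The data are $n$ iid copies of $(S,T,X_0,X_S,X_{S+T})$, where $(S,T)$ is uniform on $(0,a)^2$ and independent of the latent process.
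\end{assumption}

Record each of the three answers as $0$ if it is the lowest category and $1$ otherwise.
For a pattern $\iota\in\{0,1\}^3$, let $\Psi_\iota(s,t)$ be the probability that $S\le s$, $T\le t$, and the pattern is $\iota$.
Write $\Psi(\theta)$ for these eight functions and $\hat\Psi$ for their sample analogues, with norm
\[
\|\Psi\|^2\equiv\frac1{a^2}\sum_\iota\int_0^a\!\int_0^a\Psi_\iota(s,t)^2\,ds\,dt .
\]
Each $\hat\Psi_\iota(s,t)$ is unbiased with variance at most $\Psi_\iota(s,t)/n$, so
\begin{equation}
\label{eqn:var}
\E\|\hat\Psi-\Psi(\theta)\|^2\le1/n .
\end{equation}
The key step is to bound how far apart two latent CDFs can be when their observable distributions are close.

\begin{proposition}
\label{res:stable}
There is a constant $C$, depending only on $(L,R,a)$, such that for all $\theta,\tilde\theta\in\Theta$ and $0<\eps\le1/2$,
\[
\|\Psi(\theta)-\Psi(\tilde\theta)\|\le\eps
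\quad\Longrightarrow\quad
\|G-\tilde G\|_R\le\frac{C}{\log(1/\eps)} .
\]
\end{proposition}

A minimum distance estimator therefore converges at rate $1/\log n$.
No estimator does better, because fine oscillations in the initial density are smoothed out before people reach a threshold.

\begin{theorem}
\label{res:rate}
Under Assumption~\ref{a:sample}, there are positive constants $c$ and $C$, depending only on $(L,R,a)$, such that for all $n\ge2$,
\[
\frac{c}{\log n}\le\inf_{\hat G}\sup_{\theta\in\Theta}\E\|\hat G-G\|_R\le\frac{C}{\log n},
\]
where the infimum is over all estimators.
The lower bound already holds in the submodel with $\beta=0$ and known thresholds in $[0,1/4]$, even if each person's whole path $(X_t)_{t\ge0}$ is observed.
\end{theorem}

\subsection{Inner confidence sets}
\label{sec:inner}

Define
\begin{align*}
\cT_B(\theta_X,\theta_Y)&\equiv\{\tau:Q_X(\tau)>Q_Y(\tau)\},\\
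\cT_W(\theta_X,\theta_Y)&\equiv\{(\tau_1,\tau_2):\tau_1<\tau_2,\ Q_X(\tau_2)-Q_X(\tau_1)<Q_Y(\tau_2)-Q_Y(\tau_1)\},
\end{align*}
with all indices in $(0,1)$.
Under the conditions of Corollary~\ref{res:between}(i), $\cT_B$ is the set of all quantile indices at which $X_0^*$ exceeds $Y_0^*$.
With equal constant volatilities, $\cT_W$ indexes all interquantile ranges that are wider for $Y_0^*$.
Like Kaplan and Zhao (2023), we seek an inner CS, meaning one that lies inside the true set with probability at least $1-\alpha$.

\begin{method}
\label{meth:CS}
For each group $g\in\{X,Y\}$, with sample size $n_g$, let
\[
\hat\Theta_g\equiv\bigl\{\theta\in\Theta:\|\hat\Psi_g-\Psi(\theta)\|^2\le2/(\alpha n_g)\bigr\}.
\]
Let $\hat\cT_B$ be the intersection of $\cT_B(\theta,\theta')$ over $(\theta,\theta')\in\hat\Theta_X\times\hat\Theta_Y$, and define $\hat\cT_W$ in the same way.
If either $\hat\Theta_g$ is empty, report empty sets.
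\end{method}

\begin{theorem}
\label{res:CS}
Let Assumption~\ref{a:sample} hold for each group, and let $n\equiv\min\{n_X,n_Y\}\ge2$.
On an event of probability at least $1-\alpha$, all of the following hold.
\begin{enumerate}
\item[(i)] $\hat\cT_B\subseteq\cT_B$ and $\hat\cT_W\subseteq\cT_W$.
\item[(ii)] Every latent CDF in $\hat\Theta_g$ is within $C(\log n)^{-2/3}$ of the true one, uniformly on $[-R,R]$, where $C$ depends only on $(L,R,a,\alpha)$.
\item[(iii)] Any given element of $\cT_B$ or $\cT_W$ at whose indices $Q_X$ and $Q_Y$ are continuous belongs to the corresponding CS, once $n$ exceeds a non-random bound that may depend on the element and the true parameters.
\end{enumerate}
\end{theorem}

Method~\ref{meth:CS} involves optimization over an infinite-dimensional set, and we do not address its computation.

\section{Illustration: why two interviews are not enough}
\label{sec:ex}

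The following example has a binary question, unit volatility, and a threshold at zero.
It pairs a more dispersed initial distribution with a stronger pull toward the threshold, and the two effects offset each other exactly.

\begin{proposition}
\label{res:two}
Let $J=2$ and $w\in(0,1)$.
For $r>0$, let
\[
\beta(x)=-\Bigl(\frac r2+\frac1r\Bigr)\tanh(rx),\qquad
\Pr(|Z_0|>x)=\cosh(rx)^{-2/r^2}\quad(x\ge0),
\]
and let $Z_0$ be positive with probability $w$, independently of $|Z_0|$.
Then for all $s>0$,
\[
p_\up(s)=(1-w)(1-e^{-s})/2,\qquad p_\dn(s)=w(1-e^{-s})/2,
\]
so the distribution of $(X_0,X_s)$ does not depend on $r$.
Yet every quantile of $|Z_0|$ increases strictly and without bound in $r$.
The tail condition in Assumption~\ref{a:gaps}(b) holds when $r<\sqrt2$.
\end{proposition}

For example, with $w=1/2$ the latent 90--10 interquantile range is $(2/r)\operatorname{arccosh}(5^{r^2/2})$.
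This is about $2.89$ for $r=1$ and $6.78$ for $r=4$.
Two such groups have identical ordinal cross-sections at every date, so no method based on cross-sections can tell them apart.
They also have identical transition matrices at every horizon.
By Corollary~\ref{res:within}, with equal constant volatilities and Assumption~\ref{a:gaps}(a), a third interview reveals that one range is more than twice the other.

\section{Conclusion}

When a latent variable follows a time-homogeneous scalar diffusion, exogenous variation in interview dates reveals what ordinal categories hide.
With fixed thresholds, three interviews identify everything that any ordinal panel could.
Groups can then be compared at every quantile if they share a volatility function and their first threshold, and by means and variances if that volatility is constant.
The logarithmic minimax rate means that precise estimates of the whole distribution will need further restrictions, but those restrictions are not what identifies it.
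We have not treated jumps in the latent process or permanent individual differences in thresholds, and it would be useful to know what short panels identify in those cases.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J.~H. (2012). Mixed hitting-time models. \emph{Econometrica} 80, 783--819.

Bal, G. and T.~Chou (2004). On the reconstruction of diffusions from first-exit time distributions. \emph{Inverse Problems} 20, 1053--1065.

Bennewitz, C. (2001). A proof of the local Borg--Marchenko theorem. \emph{Communications in Mathematical Physics} 218, 131--132.

Bond, T.~N. and K.~Lang (2019). The sad truth about happiness scales. \emph{Journal of Political Economy} 127, 1629--1640.

Borodin, A.~N. and P.~Salminen (2002). \emph{Handbook of Brownian Motion: Facts and Formulae} (2nd ed.). Birkh\"auser.

Chen, L.-Y., E.~Oparina, N.~Powdthavee, and S.~Srisuma (2022). Robust ranking of happiness outcomes: a median regression perspective. \emph{Journal of Economic Behavior and Organization} 200, 672--686.

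Cunha, F., J.~J. Heckman, and S.~Navarro (2007). The identification and economic content of ordered choice models with stochastic thresholds. \emph{International Economic Review} 48, 1273--1309.

Dym, H. and H.~P. McKean (1976). \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press.

Feizmohammadi, A. (2025). Reconstruction of 1-D evolution equations and their initial data from one passive measurement. arXiv:2501.10590.

Goff, L. (2022). Causal identification with subjective outcomes. arXiv:2212.14622.

Hansen, L.~P., J.~A. Scheinkman, and N.~Touzi (1998). Spectral methods for identifying scalar diffusions. \emph{Journal of Econometrics} 86, 1--32.

Heiss, F. (2011). Dynamics of self-rated health and selective mortality. \emph{Empirical Economics} 40, 119--140.

Hu, Y. and S.~M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.

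Hu, Y. and M.~Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171, 32--44.

It\^o, K. and H.~P. McKean (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.

Kaplan, D.~M. and W.~Zhao (2023). Comparing latent inequality with ordinal data. \emph{Econometrics Journal} 26, 189--214. arXiv:2501.05338.

Karatzas, I. and S.~E. Shreve (1991). \emph{Brownian Motion and Stochastic Calculus} (2nd ed.). Springer.

Kotani, S. and S.~Watanabe (1982). Krein's spectral theory of strings and generalized diffusion processes. In \emph{Functional Analysis in Markov Processes}, Lecture Notes in Mathematics 923, 235--259. Springer.

Liu, S. and N.~Netzer (2023). Happy times: measuring happiness using response times. \emph{American Economic Review} 113, 3289--3322.

Matzkin, R.~L. (1992). Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models. \emph{Econometrica} 60, 239--270.

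Newton, T. and J.~A. Vega Coso (2026). Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension. arXiv:2611.27853.

Rogers, L.~C.~G. (1984). A diffusion first passage problem. In \emph{Seminar on Stochastic Processes, 1983}. Birkh\"auser.

Simon, B. (1999). A new approach to inverse spectral theory, I. Fundamental formalism. \emph{Annals of Mathematics} 150, 1029--1057.

Talenti, G. (1987). Recovering a function from a finite number of moments. \emph{Inverse Problems} 3, 501--517.

Wu, Z., Y.~Wang, and X.~Huang (2026). The continuous latent Ornstein--Uhlenbeck dynamics framework: a Lyapunov-based multivariate latent process model for longitudinal categorical data. arXiv:2607.27520.

Yamato, K. and K.~Yano (2022). Reproduction of initial distributions from the first hitting time distribution for birth-and-death processes. arXiv:2203.12260.

\endgroup

\appendix
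\section{Proofs of Results}
\label{sec:pfs}

We work with the standardized process throughout.
Statements about the negative half-line follow from those about the positive half-line by reflection.
A tilde marks the objects of a second model.

\subsection{Identification}

Define the scale function $\xi(x)\equiv\int_0^x dy/\rho(y)$, its limit $\bar\xi\equiv\xi(\infty)\le\infty$, and the speed measure $m(dx)\equiv2\rho(x)\,dx$.
In the coordinate $\xi$, the measure $m$ has the continuous density $W(\xi(x))\equiv2\rho(x)^2$, and the equation $u''/2+\beta u'=\lambda u$ becomes
\begin{equation}
\label{eqn:string}
d^2u/d\xi^2=\lambda Wu .
\end{equation}
Let $\chi_\lambda$ and $\psi_\lambda$ be its solutions with initial value and slope $(1,0)$ and $(0,1)$, respectively, at $\xi=0$.
By Picard iteration they are entire in $\lambda$, and are bounded by $C\exp(C|\lambda|^{1/2})$ for $\xi$ in any compact subset of $[0,\bar\xi)$.

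We use four published facts.
For (F1)--(F3), see It\^o and McKean (1965, Ch.~4), Borodin and Salminen (2002, Ch.~II), and Karatzas and Shreve (1991, \S5.5).
For (F4), see Dym and McKean (1976, Chs.~5--6) or Kotani and Watanabe (1982).
\begin{enumerate}
\item[(F1)] The law of $Z$ is determined by $(\beta,\mu)$.
It has a positive, symmetric, jointly continuous transition density $g_t(x,y)$ with respect to $m$.
Its transition operators $P_t$ form a strongly continuous self-adjoint contraction semigroup on $L^2(m)$.
A stationary distribution, if one exists, is proportional to $m$.
\item[(F2)] On $[0,\infty)$, $\varphi_\lambda$ is a positive decreasing solution of \eqref{eqn:string} with $\varphi_\lambda(0)=1$.
If $xy\le0$, then $\int_0^\infty e^{-\lambda t}g_t(x,y)\,dt=\varphi_\lambda(x)\varphi_\lambda(y)/M(\lambda)$.
For the process killed at zero and $x,y>0$, the corresponding transform is $\psi_\lambda(x\wedge y)\varphi_\lambda(x\vee y)$.
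\item[(F3)] (Feller's test.) Non-explosion implies $\int_0^\xi(\xi-y)W(y)\,dy\to\infty$ as $\xi\uparrow\bar\xi$.
\item[(F4)] (Krein's theorem.) A length $\bar\xi\in(0,\infty]$ and a positive continuous function $W$ on $[0,\bar\xi)$ are uniquely determined by the characteristic function $\lambda\mapsto\lim_{\xi\uparrow\bar\xi}\psi_\lambda(\xi)/\chi_\lambda(\xi)$, $\lambda>0$.
\end{enumerate}

\begin{lemma}
\label{lem:M}
We have $M_+>0$ and $M_+(\lambda)\to\infty$ as $\lambda\to\infty$.
The characteristic function in (F4) equals $1/M_+$.
Also $\rho(x)\varphi_\lambda'(x)\to0$ as $x\to\infty$, and
\[
\lambda\int_0^\infty\varphi_\lambda\,dm=M_+(\lambda),\qquad
(\lambda-\kappa)\int_0^\infty\varphi_\lambda\varphi_\kappa\,dm=M_+(\lambda)-M_+(\kappa).
\]
\end{lemma}

\begin{proof}
Use the coordinate $\xi$, in which the slope of $\varphi_\lambda$ is $\rho\,d\varphi_\lambda/dx$.
The function $\varphi_\lambda$ is convex with slope $-M_+(\lambda)$ at zero, so $M_+(\lambda)\ge[1-\varphi_\lambda(\xi)]/\xi>0$.
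For each $\xi>0$, $\varphi_\lambda(\xi)\to0$ as $\lambda\to\infty$, because $\zeta>0$ almost surely.
Hence $M_+(\lambda)\to\infty$.
Next, $\varphi_\lambda=\chi_\lambda-M_+(\lambda)\psi_\lambda$ is bounded, while $\chi_\lambda(\xi)\ge\lambda\int_0^\xi(\xi-y)W(y)\,dy\to\infty$.
Dividing by $\chi_\lambda$ gives the characteristic function.

The slope of $\varphi_\lambda$ increases to some limit $-c\le0$ at $\bar\xi$.
If $\bar\xi=\infty$, then positivity of $\varphi_\lambda$ forces $c=0$.
If $\bar\xi<\infty$ and $c>0$, then $\varphi_\lambda(\xi)\ge c(\bar\xi-\xi)$, and (F3) gives the contradiction $M_+(\lambda)\ge\lambda\int\varphi_\lambda W\,d\xi=\infty$.
So $c=0$.
The two identities follow by integrating $\varphi_\lambda''=\lambda W\varphi_\lambda$ and $(\varphi_\lambda'\varphi_\kappa-\varphi_\lambda\varphi_\kappa')'=(\lambda-\kappa)W\varphi_\lambda\varphi_\kappa$ over $(0,\bar\xi)$.
\end{proof}

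The next lemma is a uniqueness result of the type studied by Rogers (1984) and Yamato and Yano (2022).
Our proof borrows the Phragm\'en--Lindel\"of device from Bennewitz (2001).

\begin{lemma}
\label{lem:hit}
If $\nu$ is a finite signed measure on $(0,\infty)$ with $\int\varphi_\lambda\,d\nu=0$ for all $\lambda>0$, then $\nu=0$.
\end{lemma}

\begin{proof}
Use the coordinate $\xi$, fix $x\in(0,\bar\xi)$, and let $F(\lambda)\equiv\int\psi_\lambda(x\wedge y)\varphi_\lambda(x\vee y)\,\nu(dy)$.
By (F2), the integrand is the Laplace transform of a non-negative function of time.
Letting $\lambda\downarrow0$ shows that this function has integral at most $\psi_0(x\wedge y)\le x$.
So $F$ is the Laplace transform of an integrable function.
It is therefore bounded and analytic on $\re\lambda>0$, and it tends to zero as $\lambda\to+\infty$.

Subtracting $\psi_\lambda(x)\int\varphi_\lambda\,d\nu=0$ and substituting $\varphi_\lambda=\chi_\lambda-M_+(\lambda)\psi_\lambda$ gives, for $\lambda>0$,
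\[
F(\lambda)=\int_{(0,x)}[\psi_\lambda(y)\chi_\lambda(x)-\psi_\lambda(x)\chi_\lambda(y)]\,\nu(dy).
\]
The right side is entire of order at most $1/2$, and it is bounded on the closed right half-plane because it equals $F$ in the interior.
By the Phragm\'en--Lindel\"of theorem it is bounded on the left half-plane too.
Hence it is constant, and the constant is zero.
At $\lambda=0$ this says $\int_{(0,x)}(y-x)\,\nu(dy)=0$.
Since $x$ is arbitrary, $\nu=0$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:main}]
Take two models that satisfy the assumptions and have the same observable distribution.
We may suppose $\Pr(X_0=1)>0$.
Otherwise, carry out the argument for $-Z$, which is possible because then $\Pr(Z_t=0)=0$ for all $t\ge0$.

First, we show that $p_\up$, $p_\dn$, and $p_{\ud}$ agree across the models at all positive gaps.
These functions are continuous, because paths are continuous and $Z_t$ has no atom for $t>0$.
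By independence of the gaps, they agree at all positive gaps in the support.
This settles case (a).

For case (b), it suffices to show that they are real analytic.
Let $1_-$ and $1_+$ be the indicators of $(-\infty,0]$ and $(0,\infty)$, and let $f_s^\pm\equiv\int g_s(x,\cdot)1_\pm(x)\,\mu(dx)$.
We claim that $f_s^\pm\in L^2(m)$ for $s>0$.
For the part of $\mu$ in a bounded interval, this holds because $\|g_s(x,\cdot)\|^2=g_{2s}(x,x)$ is locally bounded in $x$.
The remaining part has $m$-density $f/(2\rho)\in L^2(m)$, and $P_s$ preserves $L^2(m)$.
Since $f_s^\pm=P_{s-s_0}f_{s_0}^\pm$ for $0<s_0<s$, the spectral theorem extends $s\mapsto f_s^\pm$ holomorphically to $\re s>0$.

Choose a smooth $\omega$ that equals $1_-$ outside a compact set.
By It\^o's formula,
\[
v_t\equiv P_t1_--1_-=(P_t-I)(1_--\omega)+\int_0^tP_u(\omega''/2+\beta\omega')\,du .
\]
Both $1_--\omega$ and $\omega''/2+\beta\omega'$ are bounded with compact support.
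So $t\mapsto v_t$ also extends to a holomorphic $L^2(m)$-valued function on $\re t>0$.
Analyticity now follows from the identities, valid for $s>s_0>0$ and $t>0$,
\begin{gather*}
p_{\ud}(s,t)=\langle f_s^-,1_+v_t\rangle,\\
p_\up(s)=p_\up(s_0)-\langle f_{s_0}^-,v_{s-s_0}\rangle,\qquad
p_\dn(s)=p_\dn(s_0)+\langle f_{s_0}^+,v_{s-s_0}\rangle .
\end{gather*}

Second, we derive \eqref{eqn:factor}.
By the Markov property,
\[
p_{\ud}(s,t)=\int_{x\le0}\int_{y>0}\int_{z\le0}g_s(x,y)g_t(y,z)\,m(dz)\,m(dy)\,\mu(dx).
\]
Both transitions cross zero, so (F2) and Tonelli's theorem give
\[
\bar p_{\ud}(\lambda,\kappa)=\frac{A_-(\lambda)}{M(\lambda)M(\kappa)}
\int_0^\infty\varphi_\lambda\varphi_\kappa\,dm\int_{-\infty}^0\varphi_\kappa\,dm .
\]
Likewise $\bar p_\up=(A_-/M)\int_0^\infty\varphi_\lambda\,dm$ and $\bar p_\dn=(A_+/M)\int_{-\infty}^0\varphi_\lambda\,dm$.
Lemma~\ref{lem:M} now yields \eqref{eqn:factor}.
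Since $A_->0$, \eqref{eqn:H} follows.

Third, we identify the drift.
Both models have the same $H$, and $M_+(\lambda)\to\infty$, so they have the same $\pi$, which takes values in $(0,1)$.
By \eqref{eqn:H}, they have the same ratios $M_+(\kappa)/M_+(\lambda)$.
Thus $\tilde M_+=cM_+$ and $\tilde M_-=cM_-$ for one constant $c>0$.
Constructing $(\bar\xi,W)$ from $c\rho$ instead of $\rho$ divides $\xi$ and $\psi_\lambda$ by $c$ and leaves $\chi_\lambda$ unchanged as a function of $x$.
The characteristic function becomes $1/(cM_+)=1/\tilde M_+$.
By (F4), $c\rho$ and $\tilde\rho$ generate the same pair $(\bar\xi,W)$.
That pair determines the weight which generated it, since the weight equals $\sqrt{W(\xi)/2}$ at the point $x=\int_0^\xi\sqrt{W(y)/2}\,dy$.
Hence $c\rho=\tilde\rho$ on $[0,\infty)$, and $c=1$ because $\rho(0)=\tilde\rho(0)=1$.
The negative half-line is the same, so $\beta=\tilde\beta$ almost everywhere.

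Fourth, the models now share $\varphi_\lambda$, and by \eqref{eqn:factor} they share $A_\pm$.
As $\lambda\to\infty$, $A_-(\lambda)\to\mu(\{0\})$, so they have the same mass at zero.
Lemma~\ref{lem:hit}, applied to $\mu-\tilde\mu$ on each open half-line, gives $\mu=\tilde\mu$.
Finally, $Z_S$ has the same strictly increasing CDF in both models, and $\Pr(X_S\le j)=\Pr(Z_S\le z_j)$.
Hence $z_j=\tilde z_j$ for all $j$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{res:within}]
If $\Delta_1=\Delta_2$, then $\sigma_Xz_2^X=\gamma_2-\gamma_1=\sigma_Yz_2^Y$.
So in both cases Theorem~\ref{res:main} identifies $\sigma_Y/\sigma_X$ and the distributions of $Z_0^X$ and $Z_0^Y$.
Both claims follow from \eqref{eqn:affine}.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{res:between}]
We have $\ell(X_0^*)=Z_0^X$ and $\ell(Y_0^*)=Z_0^Y+\delta$, with $\ell$ continuous and strictly increasing.
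This proves \eqref{eqn:delta}, and (i) is the case $\delta=0$.
For (ii), $\ell(\gamma_j+\Delta_j)=z_j^Y+\delta$, so $\Delta_j\le0$ for all $j$ if and only if $\delta\le\min_j(z_j^X-z_j^Y)$.
Every such $\delta$ is consistent with the data and the assumptions: take $\sigma=1$, $X_t^*=Z_t^X$, and $Y_t^*=Z_t^Y+\delta$, with thresholds $z_j^X$ and $z_j^Y+\delta$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:random}]
Let the model without tildes be complete.
By (F1), $P_t$ is self-adjoint on $L^2(\mu)$.
Given the gaps, the probabilities that the first two, three, or four answers all exceed the lowest category have the forms
\[
\langle h,P_sh\rangle,\qquad
\langle P_sh,\,hP_th\rangle,\qquad
\langle hP_sh,\,P_u(hP_th)\rangle .
\]
These are real analytic in the gaps, so they agree across the models at all positive gaps.
By strong continuity, they also agree at $u=0$.

Since $\langle P_sh,P_th\rangle=\langle h,P_{s+t}h\rangle$, the rule $U(P_sh)\equiv\tilde P_s\tilde h$ defines a linear isometry on the span of $\{P_sh:s>0\}$.
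This span is dense by \eqref{eqn:complete}.
So $U$ extends to an isometry from $L^2(\mu)$ into $L^2(\tilde\mu)$, with $UP_t=\tilde P_tU$ and $Uh=\tilde h$.
The three- and four-answer probabilities give
\[
\langle Uv_1,\tilde h\,Uv\rangle=\langle v_1,hv\rangle,\qquad \|\tilde h\,Uv\|=\|hv\|
\]
for $v,v_1$ in the span, and hence for all $v,v_1\in L^2(\mu)$.
Taking $v_1=hv$ and expanding the square shows $\|\tilde h\,Uv-U(hv)\|^2=0$.

Thus $U$ intertwines both the semigroups and the multiplication operators.
It follows that
$\langle h,P_{t_1}hP_{t_2}h\cdots P_{t_k}h\rangle$, with operators applied from right to left, is the same in both models for all $k\ge1$ and $t_i\ge0$.
Together with $\E h(Z_0)$, these are all the mixed moments of the bounded process $h(Z_t)$.
So $h(Z_t)$ and $\tilde h(\tilde Z_t)$ have the same finite-dimensional distributions.

By the choice of $\gamma_1$ and left continuity, $h(x)>1/2$ exactly when $x>0$, and likewise for $\tilde h$.
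Hence the binary processes $1\{Z_t>0\}$ and $1\{\tilde Z_t>0\}$ have the same finite-dimensional distributions.
Theorem~\ref{res:main}, with $J=2$ and case (a), gives $\beta=\tilde\beta$ and $\mu=\tilde\mu$.
Finally, $h\circ Q$ and $\tilde h\circ Q$ are quantile functions of the same distribution, and $Q$ maps $(0,1)$ onto $\R$.
So $h=\tilde h$.
\end{proof}

\subsection{Precision and confidence sets}

Write $F^\vee$ for the inverse Laplace transform of $F$.
We use two consequences of the Paley--Wiener theorem, for $F$ analytic on $\re k\ge c>0$:
\begin{equation}
\label{eqn:PW}
\begin{aligned}
|F(k)|\le B/|k|&\quad\Longrightarrow\quad\textstyle\int_0^\infty|F^\vee(x)|^2e^{-2cx}\,dx\le B^2/(2c),\\
|F(k)|\le Be^{-R\re k}/|k|&\quad\Longrightarrow\quad F^\vee=0\text{ on }(0,R).
\end{aligned}
\end{equation}
Let $k_0\equiv[2\log(1/\eps)/a]^{1/2}$.
The next lemma adapts the moment argument of Talenti (1987) to the case where the lowest moments are unavailable.

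\begin{lemma}
\label{lem:moment}
Let $v$ be real and locally absolutely continuous on $[0,\infty)$, with $\int_0^\infty(v^2+v'^2)e^{-2cx}\,dx\le B^2$ for some $c>0$.
Suppose its Laplace transform satisfies $|F(k)|\le B\eps^{1/40}$ for $k_0\le k\le\eps^{-1/40}$.
Then $\|v\|_{L^2(0,R)}\le C/\log(1/\eps)$ for $0<\eps\le1/2$, where $C$ depends only on $(B,c,a,R)$.
\end{lemma}

\begin{proof}
We may take $\eps$ small.
Put $y=e^{-x}$ and $g(y)\equiv v(x)y^{c+2}$, and use the norm of $L^2(0,1)$.
Then $g$ is bounded, and a change of variables gives
\[
\|g/y^2\|\le B,\qquad\int_0^1y\,g'(y)^2\,dy\le C,\qquad\int_0^1g(y)y^j\,dy=F(c+3+j).
\]
Let $N\equiv\lfloor\log(1/\eps)/(80\log36)\rfloor$, and let $\Pi g$ be the projection of $g$ on polynomials of degree at most $N$.
The coefficients $g_i$ of $g$ in the orthonormal Legendre basis satisfy $\sum_ii(i+1)g_i^2\le\int_0^1y(1-y)g'^2\,dy$.
Hence $\|g-\Pi g\|\le C/N$.
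The absolute values of the monomial coefficients of the $i$th basis polynomial sum to at most $\sqrt{2i+1}\,6^i$.
For $\Pi g$, they therefore sum to at most $12^N\|g\|$.

Let $j_0\equiv\lceil k_0\rceil$, which is of exact order $\sqrt N$.
Let $V(y)\equiv\sum_{j=j_0}^N\binom Nj y^j(1-y)^{N-j}$.
Then $0\le V\le1$, and Chernoff's bound gives $1-V(y)\le e^{-j_0/4}$ for $y\ge2j_0/N$.
So $y^2[1-V(y)]\le C/N$ on $[0,1]$, and
\[
\|g-V\Pi g\|\le\|(1-V)g\|+\|g-\Pi g\|\le C/N .
\]
The polynomial $V\Pi g$ contains only powers $y^j$ with $j_0\le j\le2N$.
Its absolute coefficients sum to at most $3^N12^N\|g\|\le\eps^{-1/80}\|g\|$.
Therefore
\[
\|g\|^2=\langle g,V\Pi g\rangle+\langle g,g-V\Pi g\rangle\le(B\eps^{1/80}+C/N)\|g\| .
\]
The result follows because $\|g\|^2=\int_0^\infty v^2e^{-(2c+5)x}\,dx$.
\end{proof}

\begin{lemma}
\label{lem:kernel}
Let $F(k)\equiv\int_0^\infty u(x)e^{-kx}[1+r(x,k)]\,dx$.
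Suppose $|u(x)|\le Be^{Bx}$, and $r(x,\cdot)$ is analytic with $|r(x,k)|\le Be^{Bx}/|k|$ on $\re k\ge B$.
Then $\|u\|_{L^2(0,R)}\le C\|F^\vee\|_{L^2(0,R)}$, where $C$ depends only on $(B,R)$.
\end{lemma}

\begin{proof}
Take $c\ge2B+1$, and let $|\cdot|_c$ be the norm of $L^2((0,R),e^{-2cx}dx)$.
Let $F_1$ and $F_2$ be the integrals of $ue^{-kx}r$ over $(0,R)$ and $(R,\infty)$, so that $F^\vee=u+F_1^\vee+F_2^\vee$.
By \eqref{eqn:PW}, $F_2^\vee=0$ on $(0,R)$.
By Cauchy--Schwarz, $|F_1(k)|\le Be^{BR}\sqrt R\,|u|_c/|k|$ on $\re k\ge c$.
So \eqref{eqn:PW} gives $|F_1^\vee|_c\le|u|_c/2$ once $c\ge2RB^2e^{2BR}$.
Then $|u|_c\le2|F^\vee|_c$.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{res:stable}]
All constants depend only on $(L,R,a)$, and we may take $\eps$ small.
In this proof $\Delta$ denotes a difference between the two models, as in $\Delta\beta=\beta-\tilde\beta$.
We write $\lambda=k^2/2$ and regard $M_\pm$, $A_\pm$, $\pi$, and $H$ as functions of $k$-arguments.
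The use of a Riccati equation and a Laplace representation of $M_+$ follows ideas in Simon (1999).

\emph{Step 1: a representation of $\varphi$.}
Let $q\equiv\beta'+\beta^2$, so $|q|,|q'|\le L_1$ for a constant $L_1$.
On bounded continuous functions on $[0,\infty)$, consider the equation
\begin{equation}
\label{eqn:eta}
\eta(x)=\int_x^\infty e^{-2k(y-x)}[q(y)-\eta(y)^2]\,dy .
\end{equation}
Integration by parts bounds the term in $q$ by $L_1/|k|$ when $\re k\ge1$.
So for $\re k\ge c_0$, with $c_0$ a large constant, the right side is a contraction on the ball $\sup|\eta|\le2L_1/|k|$.
Its fixed point $\eta(x,k)$ is analytic in $k$ and satisfies $\eta'=2k\eta+\eta^2-q$.
Take $c_0\ge\max\{2L_1,2L+2\}$, so that $|\eta|\le1$.
Direct differentiation shows that
\begin{equation}
\label{eqn:phi}
\varphi(x,k)\equiv\exp\Bigl(-kx-\int_0^x(\beta+\eta)\Bigr)
=\rho(x)^{-1/2}e^{-kx}\exp\Bigl(-\int_0^x\eta\Bigr)
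\end{equation}
solves $\varphi''+2\beta\varphi'=k^2\varphi$.
For real $k\ge c_0$ it is bounded and equals one at zero, so it equals $\varphi_\lambda$ by optional stopping.
Thus, for real $k\ge c_0$,
\begin{equation}
\label{eqn:Mexp}
M_+(k)=k+\beta(0)+\eta(0,k),\qquad M_-(k)=k-\beta(0)+O(1/k).
\end{equation}
In particular, $k/2\le M_\pm\le2k$ and $1/5\le\pi\le4/5$.
Also $A_\pm(k)\ge L^{-1}\int_0^{1/L}e^{-2kx}\,dx\ge c/k$.

\emph{Step 2: from the data to $M_\pm$ and $A_\pm$.}
Let $p(s,t)$ be the probability of a pattern $\iota$ given gaps $(s,t)$, and let $I(s,t)\equiv\int_0^s\int_0^tp$.
Then $0\le I\le st$, and $I=a^2\Psi_\iota$ on $(0,a)^2$.
Also $\bar p(\lambda,\kappa)=\lambda\kappa\iint e^{-\lambda s-\kappa t}I(s,t)\,ds\,dt$.
Using Cauchy--Schwarz inside the square and $I\le st$ outside it,
\[
|\Delta\bar p(\lambda,\kappa)|\le C\bigl(\sqrt{\lambda\kappa}\,\eps+e^{-a\min\{\lambda,\kappa\}}\bigr)\qquad(\lambda,\kappa\ge1).
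\]
Let $K\equiv\eps^{-1/10}$.
When both $k$-arguments lie in $[k_0,K]$, this bound is at most $CK^2\eps$.
The function $p_\up$ is a sum of two pattern probabilities, with double transform $\bar p_\up(\lambda)/\kappa$, and similarly for $p_\dn$.
So the numerator and denominator of $H$, and also $\lambda\bar p_\dn$, differ across the models by at most $CK^6\eps$.
The denominator is at least $c/K$ by \eqref{eqn:factor} and Step 1, and $|H(l,k)|\le3$ for $k\le l$ by \eqref{eqn:H}.
Hence
\[
|\Delta H(l,k)|\le CK^7\eps=CK^{-3}\qquad(k_0\le k\le l\le K).
\]
Now let $k_0\le k\le K^{1/4}$.
By \eqref{eqn:H} and \eqref{eqn:Mexp}, in each model
\[
\pi(k)=H(K,k)+O(K^{-3/4}),\qquad
M_+(k)=\sqrt K\Bigl[1-\frac{H(\sqrt K,k)}{\pi(k)}\Bigr]+O(K^{-1/4}).
\]
Therefore $|\Delta\pi(k)|\le CK^{-3/4}$ and $|\Delta M_+(k)|\le CK^{-1/4}$.
The latter bound also holds for $M_-=M_+\pi/(1-\pi)$, and for $A_\pm$ by \eqref{eqn:factor}.
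Taking $k=K^{1/4}$ in \eqref{eqn:Mexp} gives $|\Delta\beta(0)|\le CK^{-1/4}$.
Altogether,
\begin{equation}
\label{eqn:small}
|\Delta\beta(0)|+|\Delta\eta(0,k)|+|\Delta A_+(k)|\le C\eps^{1/40}\qquad(k_0\le k\le\eps^{-1/40}),
\end{equation}
and likewise on the negative half-line.

\emph{Step 3: the drift.}
Integrating by parts in \eqref{eqn:eta},
\[
k\,\eta(0,k)-q(0)/2=\tfrac12\int_0^\infty e^{-2ky}q'(y)\,dy+O(1/|k|)\qquad(\re k\ge c_0).
\]
By \eqref{eqn:PW}, the right side is the transform of a function with bounded norm in $L^2(e^{-2c_0x}dx)$.
That function is the derivative of $\eta(0,\cdot)^\vee$, which itself has bounded norm by \eqref{eqn:PW}.
So Lemma~\ref{lem:moment} and \eqref{eqn:small} give $\|\Delta\eta(0,\cdot)^\vee\|_{L^2(0,2R)}\le C/\log(1/\eps)$.

Subtracting the two Riccati equations gives $(\Delta\eta)'=(2k+\eta+\tilde\eta)\Delta\eta-\Delta q$.
The bounded solution is
\begin{equation}
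\label{eqn:deta}
\Delta\eta(x,k)=\int_x^\infty\Delta q(y)\exp\Bigl(-\int_x^y(2k+\eta+\tilde\eta)\Bigr)dy .
\end{equation}
At $x=0$, after the substitution $y=x'/2$, this has the form in Lemma~\ref{lem:kernel} with $u(x')=\Delta q(x'/2)/2$.
Hence $\|\Delta q\|_{L^2(0,R)}\le C/\log(1/\eps)$.
Since $(\Delta\beta)'+(\beta+\tilde\beta)\Delta\beta=\Delta q$, Gronwall's inequality and \eqref{eqn:small} give $\sup_{[0,R]}|\Delta\beta|\le C/\log(1/\eps)$.

\emph{Step 4: the initial distribution.}
By \eqref{eqn:phi}, $A_+(k)=\int_0^\infty\varphi(x,k)f(x)\,dx$ extends analytically to $\re k\ge c_1$, for a large constant $c_1$.
There it equals the transform of $f\rho^{-1/2}$ plus $O(1/|k|)$.
So $A_+^\vee$ has bounded norm in $L^2(e^{-2c_1x}dx)$, as does its integral $(A_+/k)^\vee$.
Lemma~\ref{lem:moment} and \eqref{eqn:small} give $\|(\Delta A_+/k)^\vee\|_{L^2(0,R)}\le C/\log(1/\eps)$.

Let $D(x)\equiv\int_0^x\Delta f$.
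Integration by parts gives
\begin{equation}
\label{eqn:split}
\frac{\Delta A_+(k)}k=\int_0^\infty D(x)\Bigl(1+\frac{\beta+\eta}k\Bigr)\varphi(x,k)\,dx+E(k),
\qquad E(k)\equiv\frac1k\int_0^\infty\Delta\varphi\,\tilde f\,dx .
\end{equation}
By \eqref{eqn:phi}, the first integral has the form in Lemma~\ref{lem:kernel} with $u=D\rho^{-1/2}$.

To bound $E$, use $e^{-v}-e^{-\tilde v}=-(v-\tilde v)\int_0^1e^{-tv-(1-t)\tilde v}\,dt$ to write, for $x\le R$,
\[
\Delta\varphi(x,k)=-e^{-kx}\,\Phi(x,k)\int_0^x(\Delta\beta+\Delta\eta),
\]
where $\Phi$ is analytic in $k$ and uniformly bounded.
Split the integral in \eqref{eqn:deta} at $R$ to get $\Delta\eta=\eta_1+\eta_2$.
Both parts are analytic in $k$, and for $x\le R$,
\[
|\eta_1(x,k)|\le\|\Delta q\|_{L^1(0,R)},\qquad|\eta_2(x,k)|\le Ce^{-(R-x)\re k}.
\]
By Step 3, the terms with $\Delta\beta+\eta_1$ contribute at most $C/[|k|\log(1/\eps)]$ to $|E(k)|$.
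The term with $\eta_2$, and the part of $E$ from $x>R$, contribute at most $Ce^{-R\re k}/|k|$.
So \eqref{eqn:PW} gives $\|E^\vee\|_{L^2(0,R)}\le C/\log(1/\eps)$.
Applying Lemma~\ref{lem:kernel} to \eqref{eqn:split} yields $\|D\|_{L^2(0,R)}\le C/\log(1/\eps)$.

Finally, $\Delta G(x)=\Delta G(0)+D(x)$ for $x\ge0$.
The four functions $\Psi_\iota$ whose pattern begins with $0$ sum to $G(0)st/a^2$, so $|\Delta G(0)|\le C\eps$.
The interval $(-R,0)$ follows by reflection.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:rate}]
For the upper bound, fix a sequence in $\Theta$ whose image is dense in $\Psi(\Theta)$.
Let $\hat\theta$ be its first element that minimizes $\|\hat\Psi-\Psi(\cdot)\|$ over $\Theta$ to within $n^{-1/2}$, and let $\hat G$ be the corresponding CDF.
By \eqref{eqn:var} and Markov's inequality, $\|\hat\Psi-\Psi(\theta)\|\le n^{-1/4}$ with probability at least $1-n^{-1/2}$.
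On that event, $\|\Psi(\hat\theta)-\Psi(\theta)\|\le3n^{-1/4}$.
The loss never exceeds $\sqrt{2R}$, so Proposition~\ref{res:stable} gives the bound.

For the lower bound, let $\beta=0$ and $z\equiv z_{J-1}\le1/4$.
For $N\ge1$, define $u_N$ on $[-1,1]$ by $u_N(\cos t)\equiv\sin((N+1)t)$ for $0\le t\le\pi$, and set it to zero elsewhere.
(In this proof $\pi$ is the usual constant.)
By orthogonality of the Chebyshev polynomials of the second kind, $u_N$ is orthogonal to all polynomials of degree below $N$.
The densities
\[
f_0(x)\equiv\tfrac12\,1\{|x|\le1\},\qquad f_1(x)\equiv f_0(x)+\tfrac12u_N(4x-3)
\]
are both allowed in $\Theta$, and they differ only on $[1/2,1]$.
Since
\[
\int_{\cos t}^1u_N(y)\,dy=\frac{\sin Nt}{2N}-\frac{\sin((N+2)t)}{2(N+2)}
=-\frac{\cos((N+1)t)\sin t}{N}+O(N^{-2}),
\]
their CDFs satisfy $\|G_1-G_0\|_R\ge c/N$.

A person starting at $x\in[1/2,1]$ reports $J$ until first hitting $z$, and afterward evolves independently of $x$.
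So the probability of any event concerning the ordinal path has the form
\[
e(x)=\int_0^\infty\omega(t)\,\frac{x-z}{\sqrt{2\pi t^3}}\,\exp\Bigl(-\frac{(x-z)^2}{2t}\Bigr)dt,\qquad0\le\omega\le1 .
\]
This is analytic in the sector $|\arg(x-z)|<\pi/8$.
There it is bounded by $|x-z|/\sqrt{\re[(x-z)^2]}\le2^{1/4}$.
The sector contains a fixed ellipse with foci $1/2$ and $1$.
By Bernstein's approximation theorem, $e$ is within $Ce^{-cN}$ of a polynomial of degree below $N$ on $[1/2,1]$, uniformly over events.
Hence the two laws of one person's path are within $Ce^{-cN}$ in total variation.
With $N$ a sufficiently large multiple of $\log n$, the laws of $n$ paths are within $1/2$.
By the two-point inequality, every estimator then has risk at least $\|G_1-G_0\|_R/4\ge c/\log n$ under one of the two densities.
The interview data are a function of the paths and independent gaps, so the bound applies to them too.
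\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{res:CS}]
By \eqref{eqn:var} and Markov's inequality, each $\hat\Theta_g$ misses the true parameter with probability at most $\alpha/2$.
Work on the event that neither does.
Then (i) holds by construction.

For (ii), any $\tilde\theta\in\hat\Theta_g$ satisfies $\|\Psi(\tilde\theta)-\Psi(\theta_g)\|\le2\sqrt{2/(\alpha n)}$.
Proposition~\ref{res:stable} gives $\|\tilde G-G_g\|_R\le C/\log n$.
The function $\tilde G-G_g$ is $L$-Lipschitz.
If its largest absolute value on $[-R,R]$ is $d\le1$, then it is at least $d/2$ in absolute value on a subinterval of length $d/(2L)$.
So $d^3\le8L\|\tilde G-G_g\|_R^2$.

For (iii), choose $R$ so that the relevant true quantiles lie in $(-R,R)$.
If $Q_g$ is continuous at $\tau$, then $G_g(Q_g(\tau)-d)<\tau<G_g(Q_g(\tau)+d)$ for every $d>0$.
By (ii), for small $d$ and large $n$, every $\tau$-quantile arising from $\hat\Theta_g$ is within $d$ of $Q_g(\tau)$.
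The strict inequality that defines the given element is preserved when $d$ is small enough.
\end{proof}

\subsection{The illustration}

\begin{proof}[\bfseries Proof of Proposition~\ref{res:two}]
Here $\rho(x)=\cosh(rx)^{-1-2/r^2}$.
The function $u(x)\equiv\sinh(rx)/r$ satisfies $u''/2+\beta u'=-u$, and $|Z_0|$ has distribution $u\,dm$ on $(0,\infty)$.
By Green's identity,
\[
(1+\lambda)\int_0^\infty\varphi_\lambda u\,dm=\bigl[\rho(\varphi_\lambda'u-\varphi_\lambda u')\bigr]_0^\infty=1 .
\]
The terms at infinity vanish because $\rho u\to0$, $\rho u'\to0$, and, by Lemma~\ref{lem:M}, $|\rho(x)\varphi_\lambda'(x)|=\lambda\int_x^\infty\varphi_\lambda\,dm\le C\rho(x)$.
The drift is odd, so $\varphi_\lambda$ is even and $\pi(\lambda)=1/2$.
Thus $A_+=w/(1+\lambda)$ and $A_-=(1-w)/(1+\lambda)$.
Inverting the Laplace transforms in \eqref{eqn:factor} gives $p_\up$ and $p_\dn$.

For $x>0$, $-\log\Pr(|Z_0|>x)=2\int_0^xr^{-1}\tanh(ry)\,dy$ decreases strictly to zero as $r$ increases.
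This proves the claim about quantiles.
Finally, $f^2/\rho$ is of order $\exp\{r|x|(1-2/r^2)\}$ as $|x|\to\infty$, which is integrable when $r<\sqrt2$.
\end{proof}

\end{document}
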